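\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{\Ex}}
\newcommand{\hG}{\hat{\mathbf{G}}}
\allowdisplaybreaks

\begin{document}
\title{A Short Convergence Proof for Lightweighting Vertical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vertical Federated Learning (VFL) lets devices that observe different features of the same samples train one model, and pruning makes such training affordable on small devices. Wang et al.\ gave a convergence bound for Lightweight VFL (LVFL), which prunes both feature models and feature embeddings. We give a short, self-contained proof of that bound. The largest gradient error in a round satisfies one linear inequality, which replaces the usual recursion over the $E$ local iterations. The proof also lowers the coefficient of both pruning errors from $108E^2$ to $4$, within a factor of four of the best possible. The printed theorem omits its step size condition and leaves some notation open to interpretation. We make these points explicit and show by examples why they are needed.
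\end{abstract}

\section{Introduction}
Sensors in a smart building record different features of the same events. In Vertical Federated Learning (VFL), each such client turns its features into an embedding, and a server combines the embeddings through a head model. Because sensors have little computing power and bandwidth, Wang et al.~\cite{lvfl} proposed Lightweight VFL (LVFL). Its clients prune their models, prune the embeddings they upload, and take $E$ local steps between uploads.

Each party then works with information that is both inexact and stale. Theorem~1 of \cite{lvfl} bounds the resulting average squared gradient by an $O(1/T)$ term plus $108E^2$ times a weighted sum of pruning errors. The difficulty in proving such a bound is a feedback loop: gradient errors move the local models, and this movement creates further gradient errors. The established method \cite{cvfl} follows the squared error through the local iterations one at a time.

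This paper closes the loop in a single inequality, by taking the largest error in the round and squaring only at the end. The contributions are the following: (1) We prove the main theorem of \cite{lvfl} from the chain rule, the triangle inequality and the quadratic upper bound for smooth functions. (2) The same proof replaces $108E^2$ by $4$ and leaves the first term unchanged. (3) We show that the coefficient cannot be below $1$, and that the bound of \cite{lvfl} is false without a step size condition or under certain other readings of its notation.

\section{Related Work}
VFL with local updates has been analyzed as block coordinate descent with stale information \cite{fedbcd,flex,token}. The closest work is the analysis of compressed embeddings by Castiglia et al.~\cite{cvfl}. For $\eta\le 1/(16E\max\{L,\max_kL_k\})$, they obtain the coefficient $92E^2$ on the compression error. The assumptions, lemma and theorem of \cite{lvfl} have the same form as theirs. The proof for LVFL is in an external supplement that we have not seen, so we compare our argument with that of \cite{cvfl}.

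That argument first bounds the effect of compression on a partial derivative. It then sets up and unrolls a recursion for the squared change in each party's gradient. Finally it inserts the result into a one-round inequality, (A.82) in \cite{cvfl}, with terms up to fourth order in $\eta$. Some of its length is due to mini-batch noise, but the recursion and the factor $E^2$ remain when the noise is zero. Valdeira et al.~\cite{ef} obtain sharper guarantees for a different algorithm, with error feedback and one local step.

Our tools are all known. From \cite{cvfl} we take the chain rule estimate and the comparison with the gradient at the start of the round. Viewing a cycle of small steps as one gradient step with error is classical for incremental methods \cite{bt}. The descent inequality for such a step, which we rederive, appears for example in \cite{as}. Absorbing a maximum into the left side of an inequality is a standard device for differential equations on short time intervals. What we add is the observation that these tools remove both the recursion and the factor $E^2$.

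\section{System Model}
We follow the model of \cite{lvfl}. Party $0$ is the server, parties $1,\dots,K$ are the clients, and party $k$ owns block $\theta_k$ of $\Theta=(\theta_0,\dots,\theta_K)$. The vector $h_k(\theta_k)$ lists client $k$'s embeddings of all samples, and $h_0(\theta_0)=\theta_0$. Let $f(z_0,\dots,z_K)$ be the average loss as a function of the embeddings. The objective is
\begin{equation*}
F(\Theta)=f(h(\Theta)),\quad h(\Theta)=(h_0(\theta_0),\dots,h_K(\theta_K)).
\end{equation*}
With $J_k$ the Jacobian of $h_k$, the chain rule gives
\begin{equation}\label{chain}
\nabla_kF(\Theta)=J_k(\theta_k)^\top\nabla_{z_k}f(h(\Theta)).
\end{equation}

\section{Lightweighting Vertical Federated Learning}
Training starts from a fixed $\Theta^0$ and runs for $R$ rounds of $E$ iterations, so $T=RE$. A round is named by its first iteration $t_0\in\{0,E,\dots,T-E\}$, and $\sum_{t_0}$ runs over these $R$ values. In each round, client $k$ fixes two $0/1$ masks, whose round index we suppress.

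\textbf{Feature Model Lightweighting}. The mask $\mathbf m_k$ removes a fraction $\alpha_k^{t_0}$ of the model and leaves $\hat\theta_k^t=\mathbf m_k\odot\theta_k^t$.

\textbf{Feature Embedding Lightweighting}. The mask $\mathbf l_k$ removes a fraction $\beta_k^{t_0}$ of the embedding and leaves $\hat h_k(\cdot)=\mathbf l_k\odot h_k(\cdot)$.

The server's masks are all ones. The clients' masks may be random and may depend on the past. There are finitely many mask sequences, so all expectations below are finite.

\begin{algorithm}[t]
\caption{The LVFL recursion of \cite{lvfl}}\label{alg}
\begin{algorithmic}[1]
\For{$t_0=0,E,\dots,T-E$}
\State Each party $j$ fixes its masks and shares $\hat h_j(\hat\theta_j^{t_0})$
\For{$t=t_0,\dots,t_0+E-1$}
\State Each party $k$ computes $\hG_k^t$ by \eqref{direction}
\State $\Theta^{t+1}\gets\Theta^t-\eta\hG^t$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

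At iteration $t$, party $k$ holds the vector $\hat\Phi_k^t$, whose block $k$ is $h_k(\hat\theta_k^t)$ and whose block $j\ne k$ is $\hat h_j(\hat\theta_j^{t_0})$. It evaluates \eqref{chain} with these embeddings:
\begin{equation}\label{direction}
\hG_k^t=\nabla_kF(\hat\Phi_k^t):=J_k(\theta_k^t)^\top\nabla_{z_k}f(\hat\Phi_k^t).
\end{equation}
Algorithm~\ref{alg} moves along $\hG^t=(\hG_0^t,\dots,\hG_K^t)$. As in the analysis of \cite{lvfl}, gradients use the full dataset. That paper does not spell out $\nabla_kF(\hat\Phi_k^t)$. We use \eqref{direction} because its theorem is false if the Jacobian is taken at $\hat\theta_k^t$ (Section~\ref{ex:jac}). Appendix~\ref{app:var} gives a valid bound for that variant too.

\section{Convergence Analysis}
We first recall the two errors of \cite{lvfl}. Both vanish for the server.

\textbf{Communication Lightweight Error}: Put $\epsilon_k^{t_0}=h_k(\theta_k^{t_0})-\hat h_k(\theta_k^{t_0})$ and $\Omega_k^{t_0}=\Ex\|\epsilon_k^{t_0}\|^2$.

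\textbf{Computation Lightweight Error}: Put $\varphi_k^t=h_k(\theta_k^t)-h_k(\hat\theta_k^t)$. This error changes during a round, so its size in round $t_0$ can be measured in two ways:
\begin{enumerate}
\item[(A)] $\Psi_k^{t_0}=\max_{t_0\le t<t_0+E}\Ex\|\varphi_k^t\|^2$;
\item[(B)] $\Psi_k^{t_0}=\Ex\|\varphi_k^{t_0}\|^2$.
\end{enumerate}
The definition in \cite{lvfl} is literally (B), while Lemma~1 there uses $\Psi_k^{t_0}$ for the whole round, as in (A). We prove the theorem for both, under the three assumptions of \cite{lvfl} in the following form.

\begin{assumption}[Smoothness]\label{a1}
$\nabla F$ is $L$-Lipschitz, with $L>0$.
\end{assumption}
\begin{assumption}[Bounded Hessian]\label{a2}
$\|\nabla_z\nabla_{z_k}f(z)\|_{\mathcal F}\le H_k$ for all $z$ and $k$.
\end{assumption}
\begin{assumption}[Bounded Embedding Gradients]\label{a3}
$\|J_k(\theta_k)\|_{\mathcal F}\le G_k$ for all $\theta_k$ and $k$.
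\end{assumption}

The Frobenius norm dominates the operator norm, so $\nabla_{z_k}f$ is $H_k$-Lipschitz and $h_k$ is $G_k$-Lipschitz. We do not need the Lipschitz constants $L_k$ of $\nabla_kF$ assumed in \cite{lvfl}. The matrix in Assumption~\ref{a2} is written $\nabla^2_{h_k}F$ there. It has to include mixed derivatives, and a bound at exact embeddings alone is not enough (Section~\ref{ex:hess}).

Write $\rms{X}=(\Ex\|X\|^2)^{1/2}$, which is a norm on random vectors. For each round define $s_k,e_{t_0}\ge0$ by
\begin{equation*}
s_k^2=\sum_{j\ne0}\Psi_j^{t_0}+\sum_{j\ne0,k}\Omega_j^{t_0},\qquad
e_{t_0}^2=\sum_{k=0}^KG_k^2H_k^2s_k^2,
\end{equation*}
and set
\begin{equation*}
\Lambda=\begin{cases}L&\text{under (A)},\\
L+2\max_{k\ge1}G_k^2H_k&\text{under (B)}.\end{cases}
\end{equation*}

\begin{lemma}\label{lem}
Under Assumptions \ref{a1}--\ref{a3}, for $t_0\le t<t_0+E$,
\begin{equation*}
\rms{\hG^t-\nabla F(\Theta^{t_0})}\le e_{t_0}+\Lambda\rms{\Theta^t-\Theta^{t_0}}.
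\end{equation*}
\end{lemma}

This is the only fact about pruning that the theorem needs.

\begin{theorem}\label{thm}
Under Assumptions \ref{a1}--\ref{a3}, if $0<\eta\le1/(4E\Lambda)$, then
\begin{align}
&\frac1R\sum_{t_0}\Ex\|\nabla F(\Theta^{t_0})\|^2
\le\frac{3[F(\Theta^0)-\Ex F(\Theta^T)]}{\eta T}\notag\\
&\quad+\frac4R\sum_{t_0}\sum_{k=0}^KG_k^2H_k^2
\Big(\sum_{j\ne0}\Psi_j^{t_0}+\sum_{j\ne0,k}\Omega_j^{t_0}\Big).\label{main}
\end{align}
\end{theorem}

The complete proofs are in Appendices \ref{app:lem} and \ref{app:thm}. Theorem~1 of \cite{lvfl} is \eqref{main} with $108E^2$ in place of $4$, so it follows at once. It is printed without a step size condition, but one is necessary (Section~\ref{ex:step}). Under (A), our range for $\eta$ is at least four times that of \cite{cvfl}. Under (B), no condition involving only $E$, $L$ and the $L_k$ can suffice.

To express the bound through the lightweighting ratios, we assume that the pruning rules lose at most a proportional amount.

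\begin{assumption}[Proportional Pruning Loss]\label{a4}
There are $\mu,\delta>0$ such that $\Ex\|\theta_j^t-\hat\theta_j^t\|^2\le\alpha_j^{t_0}\mu^2$ and $\Omega_j^{t_0}\le\beta_j^{t_0}\delta^2$ for every client $j$, every round, and $t_0\le t<t_0+E$.
\end{assumption}

\begin{corollary}
Add Assumption~\ref{a4} to the hypotheses of Theorem~\ref{thm}, and let $h_j$ be $M_j$-Lipschitz. Then \eqref{main} holds with $\Psi_j^{t_0}$ replaced by $M_j^2\mu^2\alpha_j^{t_0}$ and $\Omega_j^{t_0}$ by $\delta^2\beta_j^{t_0}$.
\end{corollary}

This follows from $\|\varphi_j^t\|\le M_j\|\theta_j^t-\hat\theta_j^t\|$. The error term is therefore linear in both ratios. The number of local iterations limits the step size but does not multiply this term.

\section{Examples}
These examples justify the form of Theorem~\ref{thm} and play no part in its proof. In each, $K=1$, the head $\theta_0$ is a scalar, and masks not mentioned are all ones. In each, $\|\nabla F(\Theta^{t_0})\|=1$ for every round and $F(\Theta^T)=F(\Theta^0)$. The value $e=e_{t_0}$ is the same in all rounds, so the bound of \cite{lvfl} reads
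\begin{equation}\label{test}
1\le108E^2e^2.
\end{equation}

\subsection{Effect of the Step Size}\label{ex:step}
Take $f=z_0^2/2$, $E=1$, $\eta=2$ and $\theta_0^0=1$, with no pruning. Then $\theta_0^t=(-1)^t$ and $e=0$, so \eqref{test} fails. Some step size condition is therefore needed.

Next consider (B) with $E=2$ and any $\eta\in(0,1]$. Take $h_1(\theta)=(\cos\theta,\sin\theta)$, $\mathbf m_1=0$ and
\begin{equation*}
f=\frac c2\|z_1\|^2+z_{1,2},\qquad c=\frac{2\pi/\eta-1-\cos\eta}{\sin\eta}.
\end{equation*}
Then $F=c/2+\sin\theta_1$, so $L=L_k=1$ is valid for every $\eta$. Since $\hG_1^t=\cos\theta_1^t-c\sin\theta_1^t$, the iterates from $\theta_1^0=0$ are $0,-\eta,-2\pi$, and this pattern repeats modulo $2\pi$. Every round starts with $\varphi_1^{t_0}=0$, so $e=0$ and \eqref{test} fails.

\subsection{Effect of the Hessian Bound}\label{ex:hess}
Take $h_1\equiv1$, $\mathbf l_1=0$ and $f=z_0q(z_1)$, where $q(0)=0$ and $q(1)=1$. Then $F=\theta_0$ and $\hG^t=0$, and $G_0=1$ gives $e=H_0$. For $q(z)=z$, Assumption~\ref{a2} holds with $H_0=1$. Hence the coefficient $4$ in \eqref{main} cannot be lowered below $1$.

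For the same $q$, the diagonal Hessian blocks vanish everywhere. For $q(z)=1-(1-z)^3$, the whole Hessian vanishes at every exact embedding $(\theta_0,1)$. If Assumption~\ref{a2} covered only diagonal blocks, or only exact embeddings, then $H_0$ could be arbitrarily small and \eqref{test} would fail.

\subsection{Effect of the Jacobian}\label{ex:jac}
Take $h_1(a,b)=\sin a\sin b$, $f=z_1$, $\mathbf m_1=0$ and $\theta_1^0=(\pi/2,0)$. Here $J_1(0,0)=0$. If \eqref{direction} used $J_k(\hat\theta_k^t)$, the model would never move and $e$ would be $0$. Then \eqref{test} would fail for every step size.

\section{Conclusion}
A round of LVFL is one inexact gradient step, and a single linear inequality controls its error. This gives a short proof of the bound of Wang et al.\ and shows that the factor $E^2$ on the pruning errors is unnecessary. In our step size range, the best coefficient lies between $1$ and $4$. We have not determined its exact value.

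\appendices
\section{Proof of Lemma \ref{lem}}\label{app:lem}
Let $g=\nabla F(\Theta^{t_0})$. Let $U$ be $\Theta^{t_0}$ with block $k$ replaced by $\theta_k^t$, and let $\Delta^t=h(U)-\hat\Phi_k^t$. By \eqref{chain} and \eqref{direction}, $\nabla_kF(U)$ and $\hG_k^t$ have the same Jacobian factor. Hence
\begin{align}
\|\hG_k^t-g_k\|&\le\|\hG_k^t-\nabla_kF(U)\|+\|\nabla_kF(U)-g_k\|\notag\\
&\le G_kH_k\|\Delta^t\|+L\|\theta_k^t-\theta_k^{t_0}\|.\label{split}
\end{align}
Block $k$ of $\Delta^t$ is $\varphi_k^t$. Block $j\ne k$ is $\epsilon_j^{t_0}+\mathbf l_j\odot\varphi_j^{t_0}$, a sum of two vectors with disjoint supports. Thus $\rms{\Delta^t}\le s_k$ throughout the round under (A), and at $t=t_0$ under (B). For later $t$ under (B), we add
\begin{equation*}
\|\Delta^t-\Delta^{t_0}\|=\|\varphi_k^t-\varphi_k^{t_0}\|\le2G_k\|\theta_k^t-\theta_k^{t_0}\|.
\end{equation*}
This holds because $h_k(\cdot)$ and $h_k(\mathbf m_k\odot\cdot)$ are $G_k$-Lipschitz, and its left side is zero for $k=0$. In both cases \eqref{split} gives
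\begin{equation*}
\rms{\hG_k^t-g_k}\le G_kH_ks_k+\Lambda\rms{\theta_k^t-\theta_k^{t_0}}.
\end{equation*}
Take the Euclidean norm over $k=0,\dots,K$ and apply the triangle inequality.\hfill$\square$

\section{Proof of Theorem \ref{thm}}\label{app:thm}
Fix a round. Put $g=\nabla F(\Theta^{t_0})$, $e=e_{t_0}$, $\gamma=\eta E$ and
\begin{equation*}
D=\max_{t_0\le t<t_0+E}\rms{\hG^t-g}.
\end{equation*}
Each step of the round has norm at most $\eta(\rms{g}+D)$, so $\rms{\Theta^t-\Theta^{t_0}}\le\gamma(\rms{g}+D)$. Since $\gamma\Lambda\le1/4$, Lemma~\ref{lem} gives
\begin{equation*}
D\le e+\tfrac14(\rms{g}+D).
\end{equation*}
That is, $D\le(\rms{g}+2e+2e)/3$. By convexity of the square,
\begin{equation}\label{D}
D^2\le\tfrac13\big(\rms{g}^2+8e^2\big).
\end{equation}

The whole round is the step $\Theta^{t_0+E}=\Theta^{t_0}-\gamma d$, where $d$ is the average of its $E$ directions $\hG^t$. In particular $\rms{d-g}\le D$. By Assumption~\ref{a1} and $\gamma L\le1$,
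\begin{align*}
F(\Theta^{t_0+E})-F(\Theta^{t_0})&\le-\gamma\langle g,d\rangle+\tfrac{L\gamma^2}2\|d\|^2\\
&\le\tfrac\gamma2\big(\|d-g\|^2-\|g\|^2\big).
\end{align*}
Taking expectations and using \eqref{D},
\begin{equation*}
\Ex F(\Theta^{t_0+E})-\Ex F(\Theta^{t_0})\le\tfrac\gamma3\big(4e^2-\rms{g}^2\big).
\end{equation*}
Sum over the rounds and divide by $\gamma R/3=\eta T/3$ to obtain \eqref{main}.\hfill$\square$

\section{Variants of the Model}\label{app:var}
Appendix~\ref{app:thm} works for any value of $e_{t_0}$ for which Lemma~\ref{lem} holds. It therefore covers three other readings of \cite{lvfl}.

\textbf{Recomputed embedding mask}. Suppose $\hat h_j=C\circ h_j$, where $C$ keeps a given number of entries of largest magnitude. Then $a=h_j(\theta_j^{t_0})$ and $b=h_j(\hat\theta_j^{t_0})$ may receive different masks. Since $C(b)$ is a closest vector to $b$ of that sparsity,
\begin{equation*}
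\|a-C(b)\|\le\|a-b\|+\|b-C(a)\|\le2\|\varphi_j^{t_0}\|+\|\epsilon_j^{t_0}\|.
\end{equation*}
By Cauchy--Schwarz, Lemma~\ref{lem} holds with $\sqrt5\,e_{t_0}$. So \eqref{main} holds with $20$ in place of $4$, which is still below $108E^2$.

\textbf{Uploading before pruning}. Suppose the upload at $t_0$ still uses the previous round's model mask, so that $\hat\theta_j^{t_0}$ has two values. Take $\Psi_j^{t_0}$ large enough to bound the mean squared error of both. The proof is unchanged.

\textbf{Jacobian at the pruned weights}. Suppose \eqref{direction} uses $J_k(\hat\theta_k^t)$. In Appendix~\ref{app:lem}, let block $k$ of $U$ be $\hat\theta_k^t$. Block $k$ of $\Delta^t$ is then zero, so $\rms{\Delta^t}\le s_k$, and
\begin{equation*}
\|U-\Theta^{t_0}\|\le\|\theta_k^t-\theta_k^{t_0}\|+\|\hat\theta_k^{t_0}-\theta_k^{t_0}\|.
\end{equation*}
Lemma~\ref{lem} and Theorem~\ref{thm} therefore hold with $\Lambda=L$ and with $e_{t_0}$ replaced by $e_{t_0}+L\rms{\hat\Theta^{t_0}-\Theta^{t_0}}$, where $\hat\Theta^{t_0}$ stacks the $\hat\theta_k^{t_0}$. Section~\ref{ex:jac} shows that some extra term is necessary.

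\end{document}
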